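# A short proof of frequentist coverage for Bayesian credible sets in nondegenerate smooth convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Simoni (2019) use the posterior of the support function of a convex identified set to construct a credible set for the identified set, a confidence set for the partially identified parameter, and a band for the support function. Their main theorem gives all three asymptotically valid frequentist coverage when the reduced-form parameter obeys a Bernstein–von Mises theorem, is efficiently estimated, and enters the support function smoothly. We give one short, elementary proof of the three conclusions, under these assumptions and a nondegeneracy condition that the printed statement omits. The condition holds at every nominal level above one half unless the derivative of the support function vanishes identically, and at every level if the derivative vanishes in no direction. An example shows that each conclusion can fail without it.

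*JEL classification:* C11, C13

*Keywords:* Partial identification; Bayesian credible sets; Support function; Bernstein–von Mises theorem

## 1. Introduction

In a partially identified model, a credible set for the structural parameter need not be a confidence set, even in large samples. Liao and Simoni (2019), hereafter LS, restore the agreement by working with the posterior of the identified set. This set, $\Theta(\phi)$, is closed and convex and is indexed by a point-identified parameter $\phi$. Its support function
$$S_\phi(\nu):=\sup_{\theta\in\Theta(\phi)}\theta^T\nu,\qquad \|\nu\|=1,$$
is assumed to have a local linear approximation (LLA) near the true value $\phi_0$:
$$S_{\phi_1}(\nu)-S_{\phi_2}(\nu)\approx A(\nu)^T(\phi_1-\phi_2).$$
The main result of LS, their Theorem 4.2, consists of three frequentist coverage statements. This paper proves them together. The argument uses only the function
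$$\rho(\phi_1,\phi_2):=\sqrt n\,\sup_{\|\nu\|=1}\big(S_{\phi_1}(\nu)-S_{\phi_2}(\nu)\big),\tag{1.1}$$
which satisfies the triangle inequality and is locally close to a fixed convex function of $\sqrt n(\phi_1-\phi_2)$.

### 1.1. Overview of the results

*The proof.* On one event of high probability, we bound three posterior probabilities at fixed thresholds. Two bounds locate the critical value, and the third handles the partially identified parameter. Coverage is then decided by the position of the single vector $\sqrt n(\phi_0-\hat\phi)$. We need no limit theorem for the support function as a process, no theorem on Gaussian suprema, and no uniform comparison of distribution functions. Appendix A contains the argument.

*Coverage properties.* Under the assumptions of LS and nondegeneracy (Assumption 3.2), the credible set and the band have exact asymptotic coverage, and the confidence set for the parameter has at least nominal coverage. The last conclusion comes out slightly stronger than in LS: it holds for all points of the identified set simultaneously.

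*Nondegeneracy.* As printed, Theorem 4.2 of LS is false. It allows $A\equiv0$, and then a nominal 95% credible set can have coverage zero at every sample size (Section 3.2). At the usual levels, and for the band at any level, the only hypothesis we add is $A\not\equiv0$.

### 1.2. Related literature

Three strands of earlier work are close to this paper.

The first is LS and their working paper (Liao and Simoni, 2013). The constructions are theirs. So is the idea of explaining the doubled critical value by a triangle inequality (LS, Remark 3.1). Their outline passes through an asymptotic equivalence between the posterior and sampling laws of the support function. Their detailed proof is in an online supplement that we have not seen, so our comparison is with that outline.

The second is the standard method for validating a simulated critical value: derive the sampling and conditional limit laws of the statistic, check that the limit distribution function is continuous, and deduce that the quantiles converge. See van der Vaart (1998, Lemma 23.3), Chen et al. (2018, Lemma 2.1) and Bücher and Kojadinovic (2019). Our bracketing of the critical value is the elementary core of that method, and Miller (2021, Theorem 8) similarly traps a credible set between fixed sets. These results do not directly treat the LS confidence set for the parameter, which is defined by thresholding a second posterior probability.

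The third concerns the distribution function of a Gaussian supremum. Gaenssler et al. (2007) obtain its continuity and strict increase from log-concavity. In finite dimensions it is enough that a ray from a point where a convex function is below a level meets that level at most once. This radial argument is familiar in stochastic programming (e.g., Hantoute et al., 2019).

The individual ingredients are therefore classical. Our contribution is the reduction of the whole theorem to one short proposition, together with the corrected statement.

Other work on Bayesian inference under partial identification includes Moon and Schorfheide (2012), Kline and Tamer (2016), Giacomini and Kitagawa (2021), and Tamer and Walker (2026). Kitagawa et al. (2020) study failures of coverage caused by nondifferentiability. The example given here is infinitely differentiable.

Section 2 sets out the model and the constructions. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

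We write $P$ for the sampling probability, $\Pi$ for the posterior given the data, and $\Rightarrow$ for convergence in distribution. The unit sphere of $\mathbb R^d$ is $\mathbb S^d$. The set $B(\phi_0,r)$ consists of the parameter values within distance $r$ of $\phi_0$.

## 2. General setup

### 2.1. The model

The data $X_1,\dots,X_n$ are i.i.d., and $\phi\in\Phi\subset\mathbb R^k$ is point identified. Each $\Theta(\phi)\subset\Theta\subset\mathbb R^d$ is closed and convex, and $\Theta(\phi_0)$ is nonempty. LS extend the definition of $S_\phi$ to values of $\phi$ at which $\Theta(\phi)$ is empty. Any extension satisfying Assumption 3.1 below may be used here. Each $S_\phi$ is bounded on $\mathbb S^d$, and all quantities below are taken to be measurable.

Let $I_0$ be the nonsingular efficient information matrix for $\phi$, and let $\psi$ be the efficient influence function, so that $E\psi\psi^T=I_0^{-1}$. Put
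$$\gamma:=\mathcal N(0,I_0^{-1}),\qquad \Delta_n:=n^{-1/2}\sum_{i=1}^n\psi(X_i).$$

**Assumption 2.1.** (i) The total variation distance between the posterior law of $\sqrt n(\phi-\phi_0)$ and $\mathcal N(\Delta_n,I_0^{-1})$ tends to zero in probability.

(ii) The $\Phi$-valued estimator $\hat\phi$ is regular, and $\sqrt n(\hat\phi-\phi_0)\Rightarrow\gamma$.

These are parts (ii) and (iii) of Assumption 2.1 in LS. Their part (i) is not needed. Appendix B.1 recalls the meaning of regularity.

### 2.2. Bayesian credible sets

For real $t$, define the expansion
$$\Theta(\phi)^t:=\{\theta:\ \theta^T\nu\le S_\phi(\nu)+t\ \text{ for all }\nu\in\mathbb S^d\}.\tag{2.1}$$
If $\Theta(\phi)$ is nonempty and $t\ge0$, this is the set of points within distance $t$ of $\Theta(\phi)$. Formula (2.1) is the form used in equation (3.4) of LS. It remains meaningful when $\Theta(\phi)$ is empty or $t<0$.

Fix $\tau\in(0,1)$. A *posterior $(1-\tau)$-quantile* of $V$ is any number $q$ with
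$$\Pi(V<q)\le1-\tau\le\Pi(V\le q).$$
This includes the case $\Pi(V\le q)=1-\tau$ considered by LS. Let $q_\tau$ and $\tilde q_\tau$ be such quantiles of
$$J(\phi):=\rho(\phi,\hat\phi)\qquad\text{and}\qquad \tilde J(\phi):=\sqrt n\sup_{\nu\in\mathbb S^d}|S_\phi(\nu)-S_{\hat\phi}(\nu)|.$$
The credible set for the identified set is $\Theta(\hat\phi)^{q_\tau/\sqrt n}$. The band is $S_{\hat\phi}\pm\tilde q_\tau/\sqrt n$. The confidence set for $\theta$ is
$$\widehat\Omega:=\big\{\theta\in\Theta:\ \Pi\big(\theta\in\Theta(\phi)^{2q_\tau/\sqrt n}\big)\ge1-\tau\big\}.$$

## 3. Large sample coverages

The smoothness condition is Assumption 4.1 of LS.

**Assumption 3.1 (LLA).** There is a continuous $A:\mathbb S^d\to\mathbb R^k$ such that, for every $C>0$,
$$\sup_{\substack{\phi_1,\phi_2\in B(\phi_0,C/\sqrt n)\\ \phi_1\ne\phi_2}}\ \sup_{\nu\in\mathbb S^d}\frac{|S_{\phi_1}(\nu)-S_{\phi_2}(\nu)-A(\nu)^T(\phi_1-\phi_2)|}{\|\phi_1-\phi_2\|}\to0.$$

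Define $h_A(z):=\max_{\nu\in\mathbb S^d}A(\nu)^Tz$.

**Assumption 3.2 (Nondegeneracy).** $\gamma(h_A=0)<1-\tau$.

**Theorem 3.1 (Frequentist coverage).** *Let $\tau\in(0,1)$, and let Assumptions 2.1 and 3.1 hold. Under Assumption 3.2,*

*(i)* $\displaystyle P\big(\Theta(\phi_0)\subset\Theta(\hat\phi)^{q_\tau/\sqrt n}\big)\to1-\tau$;

*(ii)* $\displaystyle \liminf_n\inf_{\theta\in\Theta(\phi_0)}P(\theta\in\widehat\Omega)\ \ge\ \liminf_nP\big(\Theta(\phi_0)\subset\widehat\Omega\big)\ \ge\ 1-\tau$.

*Under the weaker condition $A\not\equiv0$,*

*(iii)* $\displaystyle P\Big(\sup_{\nu\in\mathbb S^d}|S_{\phi_0}(\nu)-S_{\hat\phi}(\nu)|\le\tilde q_\tau/\sqrt n\Big)\to1-\tau$.

All three parts follow from the next proposition, which does not mention identified sets. A function $h:\mathbb R^k\to\mathbb R$ is *sublinear* if it is convex and $h(tz)=th(z)$ for $t\ge0$. Such a function is continuous.

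**Proposition 3.1.** *Let Assumption 2.1 hold, and let $h$ be sublinear with $\gamma(h=0)<1-\tau$. Let $\rho=\rho_n$ be any real functions on $\Phi\times\Phi$ that satisfy*
$$\rho(\phi_1,\phi_3)\le\rho(\phi_1,\phi_2)+\rho(\phi_2,\phi_3)$$
*and, for every $C>0$,*
$$\sup_{\phi_1,\phi_2\in B(\phi_0,C/\sqrt n)}\big|\rho(\phi_1,\phi_2)-h\big(\sqrt n(\phi_1-\phi_2)\big)\big|\to0.\tag{3.1}$$
*If $q$ is a posterior $(1-\tau)$-quantile of $\rho(\phi,\hat\phi)$, then*

*(a)* $P\big(\rho(\phi_0,\hat\phi)\le q\big)\to1-\tau$;

*(b)* $\liminf_nP\big(\Pi(\rho(\phi_0,\phi)\le2q)\ge1-\tau\big)\ge1-\tau$.

**Remark 3.1.** Part (b) starts from $\rho(\phi_0,\phi)\le\rho(\phi_0,\hat\phi)+\rho(\hat\phi,\phi)$. Bounding each term by $q$ is not quite enough. The arguments of the last term are in the opposite order to those that define $q$, so this would give a posterior probability of only $1-\tau+o_P(1)$. The proof gives the last term slightly more than $q$ and the first term slightly less.

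The same proposition yields the frequentist parts of Theorem 4.3 in LS. For a unit vector $g$, let $G(\phi_0):=\{g^T\theta:\theta\in\Theta(\phi_0)\}$ and $I_\phi(t):=[-S_\phi(-g)-t,\ S_\phi(g)+t]$. Let $c_\tau$ be a posterior $(1-\tau)$-quantile of $\sqrt n\max_{\nu=\pm g}(S_\phi(\nu)-S_{\hat\phi}(\nu))$, and put
$$\widehat\Omega_g:=\{x:\ \Pi(x\in I_\phi(2c_\tau/\sqrt n))\ge1-\tau\}.$$

**Corollary 3.1 (Scalar functions).** *Let Assumption 2.1 hold, and let Assumptions 3.1 and 3.2 hold with $\mathbb S^d$ replaced by $\{g,-g\}$. Then*
$$P\big(G(\phi_0)\subset I_{\hat\phi}(c_\tau/\sqrt n)\big)\to1-\tau,\qquad \liminf_nP\big(G(\phi_0)\subset\widehat\Omega_g\big)\ge1-\tau.$$

### 3.1. Verifying nondegeneracy

**Lemma 3.1.** *For continuous $A$, Assumption 3.2 holds in each of the following cases:*

*(i) $\tau<1/2$ and $A(\nu)\neq0$ for some $\nu$;*

*(ii) $\tau\in(0,1)$ and $A(\nu)\ne0$ for every $\nu$.*

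Thus for $\tau<1/2$, Assumption 3.2 is equivalent to $A\not\equiv0$. In the missing data model of LS (Section 6.1), for instance, $S_\phi(1)=\phi_1\phi_2+1-\phi_1$ and $S_\phi(-1)=-\phi_1\phi_2$. Neither gradient vanishes when $\phi_1>0$, so case (ii) applies.

### 3.2. Coverage without nondegeneracy

Let $X_i\sim\mathcal N(\phi,1)$ with $\phi_0=0$ and a standard normal prior. Let $\hat\phi$ be the posterior mean. For $a\in\{0,1\}$, consider the nonempty compact intervals
$$\Theta(\phi)=[-2+u^8,\ 2+au-u^8],\qquad u:=\tanh\phi.$$

**Proposition 3.2.** *This model satisfies Assumptions 2.1 and 3.1, with $A(1)=a$ and $A(-1)=0$. Assumption 3.2 fails exactly when $\tau\ge a/2$. For such $\tau$:*

*(i) $P\big(\Theta(\phi_0)\subset\Theta(\hat\phi)^{q_\tau/\sqrt n}\big)=0$ for every $n$;*

*(ii) if $\tau\le1/2$, the point $-2\in\Theta(\phi_0)$ satisfies $\limsup_nP(-2\in\widehat\Omega)<1/2$;*

*(iii) if $a=0$ and $\tau=0.05$, the coverage of the band exceeds $0.99$ for all large $n$.*

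So the added hypothesis cannot be deleted from any part of Theorem 3.1. Within this family it is necessary and sufficient for part (i). We do not claim that coverage fails in every degenerate model.

## 4. Discussions

Convexity of the identified set enters only when a set inclusion is rewritten as an inequality for $\rho$. For nonempty compact sets that are not convex, one may take $\rho$ to be $\sqrt n$ times the directed Hausdorff distance. Proposition 3.1 then applies whenever (3.1) holds with a sublinear $h$ satisfying $\gamma(h=0)<1-\tau$.

Like Theorem 4.2 of LS, our results concern a fixed data distribution and take the Bernstein–von Mises property and the LLA as hypotheses. We do not revisit primitive conditions for either.

## Appendix A. Proof of the main theorem

Write
$$Z:=\sqrt n(\phi-\hat\phi),\qquad W:=\sqrt n(\phi_0-\hat\phi),$$
and let $\delta_n$ be the total variation distance between the posterior law of $Z$ and $\gamma$. Assumption 2.1 gives
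$$W\Rightarrow\gamma,\qquad \delta_n\to0\ \text{ in probability}.\tag{A.1}$$
The first statement holds because $\gamma$ is symmetric. For the second, the posterior law of $Z$ is within $o_P(1)$ of $\mathcal N(\Delta_n+W,I_0^{-1})$. A regular estimator with limit law $\gamma$ satisfies $\sqrt n(\hat\phi-\phi_0)=\Delta_n+o_P(1)$, so $\Delta_n+W=o_P(1)$. This textbook expansion is Lemma 25.23 of van der Vaart (1998), and Appendix B.1 includes a proof.

**Lemma A.1.** *Let $h$ be sublinear with $\gamma(h=0)<1-\tau$, and put $H(t):=\gamma(h\le t)$. There is a number $c$ such that $\gamma(h<c)=H(c)=1-\tau$ and*
$$H(c-\epsilon)<1-\tau<H(c+\epsilon)\qquad\text{for all }\epsilon>0.$$

*Proof.* Let $c$ be the smallest $t$ with $H(t)\ge1-\tau$. Then $H(c-\epsilon)<1-\tau$ and $\gamma(h<c)\le1-\tau\le H(c)$.

Some $z_0$ has $h(z_0)<c$. If $h$ takes a negative value, this follows by scaling. Otherwise $H(0)=\gamma(h=0)<1-\tau$, so $c>0=h(0)$. By convexity, each ray from $z_0$ meets $\{h=c\}$ at most once. In polar coordinates about $z_0$ this set is therefore null, and $\gamma(h<c)=H(c)=1-\tau$.

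Since $h\not\equiv0$ and $h(z)+h(-z)\ge0$, the function $h$ takes a positive value and so is unbounded above. By the intermediate value theorem, the open set $\{c<h<c+\epsilon\}$ is nonempty. It thus has positive $\gamma$-measure. ∎

**Proof of Proposition 3.1.** Take $c$ from Lemma A.1 and fix $\epsilon>0$. Choose $\eta\in(0,\epsilon)$ with
$$H(c-\epsilon)+2\eta<1-\tau<H(c+\epsilon)-2\eta,$$
and then $C$ with $\gamma(\|z\|\ge C)<\eta$. Let
$$E_n:=\{\|W\|\le C,\ \delta_n\le\eta\}.$$
For large $n$, we have $P(E_n)\ge1-\epsilon$ by (A.1), and the error in (3.1) is at most $\epsilon$ on $B(\phi_0,2C/\sqrt n)$. On $E_n$ this ball contains $\phi_0$, $\hat\phi$, and every $\phi$ with $\|Z\|\le C$. Hence, on $E_n$, we have $|\rho(\phi_0,\hat\phi)-h(W)|\le\epsilon$ and
$$
\begin{aligned}
\Pi\big(\rho(\phi,\hat\phi)\le c-2\epsilon\big)&\le\Pi\big(h(Z)\le c-\epsilon\ \text{ or }\ \|Z\|>C\big)\le H(c-\epsilon)+2\eta<1-\tau,\\
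\Pi\big(\rho(\phi,\hat\phi)\le c+2\epsilon\big)&\ge\Pi\big(h(Z)\le c+\epsilon,\ \|Z\|\le C\big)\ge H(c+\epsilon)-2\eta>1-\tau,\\
\Pi\big(\rho(\hat\phi,\phi)\le c+2\epsilon\big)&\ge\Pi\big(h(-Z)\le c+\epsilon,\ \|Z\|\le C\big)\ge H(c+\epsilon)-2\eta>1-\tau.
\end{aligned}
$$
The last line uses the symmetry of $\gamma$. The first two lines give $|q-c|\le2\epsilon$. Two implications now hold on $E_n$.

* If $h(W)<c-7\epsilon$, then $\rho(\phi_0,\hat\phi)\le c-6\epsilon\le q$. Moreover, every $\phi$ with $\rho(\hat\phi,\phi)\le c+2\epsilon$ satisfies
$$\rho(\phi_0,\phi)\le(c-6\epsilon)+(c+2\epsilon)\le2q.$$
By the third line, these $\phi$ have posterior mass above $1-\tau$. So the events in (a) and (b) both occur.

* If $h(W)>c+3\epsilon$, then $\rho(\phi_0,\hat\phi)>c+2\epsilon\ge q$. So the event in (a) does not occur.

By $W\Rightarrow\gamma$ and the portmanteau theorem, both probabilities have lower limit at least $\gamma(h<c-7\epsilon)-\epsilon$. The probability in (a) has upper limit at most $H(c+3\epsilon)+\epsilon$. As $\epsilon\downarrow0$, both bounds tend to $1-\tau$ by Lemma A.1. ∎

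**Proof of Theorem 3.1 and Corollary 3.1.** The function $\rho$ in (1.1) satisfies the triangle inequality, and $h_A$ is sublinear. Since $|\sup f-\sup f'|\le\sup|f-f'|$, the left side of (3.1) with $h=h_A$ is at most $2C$ times the supremum in Assumption 3.1. So Proposition 3.1 applies with $q=q_\tau$. By (2.1) and the definition of $S_{\phi_0}$,
$$\Theta(\phi_0)\subset\Theta(\phi)^{t/\sqrt n}\iff\rho(\phi_0,\phi)\le t.$$
Hence (a) is part (i). The event in (b) implies $\Theta(\phi_0)\subset\widehat\Omega$, which gives part (ii).

For part (iii), apply (a) to
$$\max\{\rho(\phi_1,\phi_2),\rho(\phi_2,\phi_1)\}\qquad\text{and}\qquad h(z)=\max_\nu|A(\nu)^Tz|.$$
The triangle inequality and (3.1) carry over. If $A\not\equiv0$, then $\{h=0\}$ lies in a hyperplane and is $\gamma$-null.

For the corollary, restrict $\nu$ to $\{g,-g\}$ in the definitions of $\rho$ and $h_A$. Then $G(\phi_0)\subset I_\phi(t/\sqrt n)$ if and only if $\rho(\phi_0,\phi)\le t$, and (a) and (b) give the two claims. ∎

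## Appendix B. Remaining proofs

### B.1. The expansion of an efficient estimator

We use the standard framework of van der Vaart (1998, Section 25.3). The tangent set $\mathcal T$ is a cone of scores $s$ of paths $t\mapsto P_{t,s}$ that are differentiable in quadratic mean at the true distribution. Along each path,
$$\phi(P_{t,s})=\phi_0+tE[\psi s]+o(t),$$
and the components of $\psi$ lie in the closed linear span of $\mathcal T$. Regularity means that $\sqrt n(\hat\phi-\phi(P_{1/\sqrt n,s}))$ has the same limit law under $P_{1/\sqrt n,s}$ for every $s\in\mathcal T$.

Put $T_n:=\sqrt n(\hat\phi-\phi_0)$ and $N_n(s):=n^{-1/2}\sum_is(X_i)$. We use Le Cam's third lemma in the following form (van der Vaart, 1998, Theorem 6.6 and Lemma 25.14). If $(T_n,N_n(s))\Rightarrow(T,N)$ under $P$, then under $P_{1/\sqrt n,s}$ the limit law of $T_n$ is
$$B\mapsto E\big[1_B(T)\exp(N-Es^2/2)\big].$$

To show that $T_n-\Delta_n=o_P(1)$, work with one coordinate. Fix $\eta>0$ and choose $s=\sum_{j\le m}b_js_j$, with $s_j\in\mathcal T$, such that $E(\psi-s)^2\le\eta^2$. By tightness, every subsequence has a further subsequence along which
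$$(T_n,\Delta_n,N_n(s_1),\dots,N_n(s_m))\Rightarrow(T,\Delta,N_1,\dots,N_m).$$
Under the path with score $ts_j$, $t>0$, regularity makes the limit law of $T_n$ normal with mean $tE[\psi s_j]$. Comparing means gives
$$E\big[T\exp(tN_j-t^2Es_j^2/2)\big]=tE[\psi s_j].$$
Both $T$ and $N_j$ are normal, so we may differentiate under the expectation at $t=0+$. This gives $E[TN_j]=E[\psi s_j]$.

With $N:=\sum_jb_jN_j$ and $ET^2=E\psi^2$, it follows that $E(T-N)^2=E(\psi-s)^2$. The central limit theorem gives the same value for $E(\Delta-N)^2$. Thus every subsequential limit of $T_n-\Delta_n$ has second moment at most $4\eta^2$. Since $\eta$ is arbitrary, every such limit is zero. ∎

### B.2. Proof of Lemma 3.1

In case (i), $\{h_A=0\}$ lies in the half-space $\{z:A(\nu)^Tz\le0\}$, which has $\gamma$-measure $1/2<1-\tau$.

In case (ii), suppose $h_A(z)=0$, with the maximum attained at $\nu$. Then $h_A(z+tA(\nu))\ge t\|A(\nu)\|^2>0$ for all $t>0$. So $z$ lies on the boundary of the convex set $\{h_A\le0\}$, and the boundary of a convex set is Lebesgue null. ∎

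### B.3. Proof of Proposition 3.2

The posterior is $\mathcal N(\hat\phi,1/(n+1))$ with $\hat\phi=\sum_iX_i/(n+1)$, so Assumption 2.1 holds with $I_0=1$. The functions $S_\phi(1)=2+au-u^8$ and $S_\phi(-1)=2-u^8$ are smooth in $\phi$, with derivatives $a$ and $0$ at zero. This gives Assumption 3.1. Also $h_A(z)=a\max(z,0)$, so $\gamma(h_A=0)=1-a/2$.

Now let $\tau\ge a/2$ and write $\hat u:=\tanh\hat\phi$. Almost surely $\hat\phi\ne0$. We have
$$J(\phi)/\sqrt n=a\max(u-\hat u,0)+\hat u^8-u^8.$$
The open set $\{\phi:J(\phi)<\sqrt n\,\hat u^8\}$ contains every $\phi\ne0$ with $a(\phi-\hat\phi)\le0$. If $a=0$, its posterior mass is one. If $a=1$, it also contains a neighborhood of $\hat\phi$, so its mass exceeds $1/2$. In both cases the mass exceeds $1-\tau$. Therefore
$$q_\tau<\sqrt n\,\hat u^8\le J(0),\tag{B.1}$$
which proves (i).

Let $F_n$ be the event $\{\Pi(u^8<2\hat u^8)\ge1-\tau\}$. By (B.1), $-2\in\Theta(\phi)^{2q_\tau/\sqrt n}$ implies $u^8<2\hat u^8$. So $-2\in\widehat\Omega$ implies $F_n$. If $a=0$ and the band misses $S_{\phi_0}$, then $\tilde q_\tau<\sqrt n\,\hat u^8$. Hence $\Pi(|u^8-\hat u^8|<\hat u^8)\ge1-\tau$, which again implies $F_n$.

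It remains to bound $P(F_n)$. Since $2^{1/8}<1.1$ and $\hat\phi\to0$ in probability, with probability tending to one the inequality $u^8<2\hat u^8$ forces $|\phi|<1.1|\hat\phi|$. The posterior probability of the latter is $p(Y_n)$, where
$$p(y):=\Phi_N(0.1y)-\Phi_N(-2.1y),\qquad Y_n:=\sqrt{n+1}\,|\hat\phi|,$$
and $\Phi_N$ is the standard normal distribution function. The function $p$ is increasing, with $p(0.8)<1/2$ and $p(3)<0.95$, and $Y_n\Rightarrow|\mathcal N(0,1)|$. Thus
$$\limsup_nP(F_n)\le2\Phi_N(-0.8)<0.43\quad\text{if }\tau\le1/2,$$
$$\limsup_nP(F_n)\le2\Phi_N(-3)<0.003\quad\text{if }\tau=0.05.$$
These bounds prove (ii) and (iii). ∎
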